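# Sharp Dimension Thresholds for Two-Sample Covariance Testing with Fixed and Estimated Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

The test of Shu and Zhu (2026a) for equality of two $p\times p$ covariance matrices transforms both samples, averages the squared studentized entrywise differences, and takes its critical value from a Gaussian multiplier bootstrap. Its existing size theory needs $p=o(N^{1/2})$ or less, where $N$ is the smaller sample size, although the test is intended for $p>N$. We analyze the same test, without modification, beyond that range. For a fixed transformation, we bound the size error in terms of an effective rank under the original moment conditions. After an equicorrelation transformation, the bound vanishes for $p=o(N^7)$. With slightly more than eight moments, we find the limiting size and local power and show that the effective-rank condition is necessary. For the pooled-covariance transformation estimated from the same data, the critical dimension is $N^{1/2}$. The test is valid below it, while above it the null rejection probability can tend to one. For normal populations satisfying a mild covariance condition, the estimated transformation is valid with no restriction on $p$.

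## 1 Introduction

Comparing the covariance matrices of two populations is a basic task in genomics and imaging, where the number $p$ of variables often exceeds the sample sizes. Maximum-type tests suit sparse differences (Cai et al., 2013; Chang et al., 2017), and quadratic statistics suit dense ones (Li and Chen, 2012; Wang et al., 2024).

Shu and Zhu (2026a), abbreviated SZ, proposed a studentized quadratic test that first applies a common linear transformation to both samples. Their simulations use $p\in\{100,200\}$ and samples of size 60 to 150. The untransformed test almost never rejects under weak dependence, while a transformation to equicorrelation, estimated from the same data, restores the nominal level. Their theorems cover neither finding, because they require the number $d=p(p+1)/2$ of covariance coordinates to be $o(N)$.

Sharper tools exist for unstudentized sums of independent vectors. Xu et al. (2019) and Fang and Koike (2024) studied Gaussian approximation of the squared norm. Naumov et al. (2026) obtained its optimal error in terms of an effective dimension, which we use for the oracle statistic. Fang and Koike (2024, Proposition 3.1) showed that random multipliers spoil the approximation for isotropic data unless the dimension is $o(N)$. For mean tests, Wang and Xu (2022) proved an invariance principle under arbitrary covariances and explained heuristically how diagonal terms inflate bootstrap variances. Full-sample studentization is also known to bias quadratic mean tests (Feng et al., 2015; Shu and Zhu, 2026b). None of these results treats the centered and studentized covariance statistic, or a transformation estimated from the test sample.

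We make three contributions. First, we bound the size error of the SZ test by $C(\tau^{1/3}+pN^{-7})$, where $N\tau^2$ is the effective rank of the correlation matrix of the covariance coordinates. SZ need $d\tau^2\to0$. Second, we determine the limiting size and local power for all values of $\tau$. This rests on an expansion in which the leading effects of centering and studentization cancel. It shows that the size tends to the nominal level exactly when $\tau\to0$. Third, we analyze the estimated transformation. It is valid for $p=o(N^{1/2})$, can fail completely just beyond this range when the populations differ in kurtosis, and is valid in every dimension for normal data.

Section 2 states the results, and Section 3 discusses what remains open. Proofs are in the Appendix.

## 2 Main Results

### 2.1 Problem Setup

For $i=1,2$, let $y_{i1},\ldots,y_{in_i}$ be independent samples of i.i.d. vectors in $\mathbb R^p$ with means $\mu_i$ and covariance matrices $\Sigma_i$. We test $H_0:\Sigma_1=\Sigma_2$ at a fixed level $\alpha\in(0,1)$. Put $n=n_1+n_2$ and $N=\min(n_1,n_2)$. For a deterministic nonsingular matrix $A$, let $x_{ij}=Ay_{ij}$ and $z_{ij}=A(y_{ij}-\mu_i)$.

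Limits are taken as $N\to\infty$. The dimension, $A$, the populations and $n_1/n_2$ may all vary. Constants $c,C>0$ depend only on the fixed constants in the assumptions.

**Assumption 1.** For some $\nu\in[0,1/2]$, $\max_{i,a}E|z_{i1a}|^{8+4\nu}\le K$.

**Assumption 2.** $\operatorname{Var}(z_{i1a}z_{i1b})\ge c_H>0$ for all $i,a,b$.

With $\nu=0$, these are the first two assumptions of SZ. Their third, a rank condition, is not needed. Put $\pi_n=pN^{-7}$. If $\max_{i,a}E\exp(|z_{i1a}|/K)\le2$, one may take $\pi_n=pe^{-cN}$ throughout.

### 2.2 Test Statistic

Let $\hat\Sigma_{iA}$ be the sample covariance matrix of the $x_{ij}$, with divisor $n_i$. Let vech stack the upper-triangular entries of a matrix, and define
$$
h_{ij}=\operatorname{vech}\{(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)^\top-\hat\Sigma_{iA}\},\qquad
\hat\Omega=\sum_{i,j}n_i^{-2}h_{ij}h_{ij}^\top .
$$
With $\hat w=\operatorname{vech}(\hat\Sigma_{1A}-\hat\Sigma_{2A})$ and $\hat D=\operatorname{diag}(\hat\Omega)$, the SZ statistic is
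$$
T_n=d^{-1}\|\hat D^{-1/2}\hat w\|^2 .
$$
The inverse of a zero diagonal entry is taken to be zero.

The population counterparts are
$$
u_{ij}=\operatorname{vech}(z_{ij}z_{ij}^\top-A\Sigma_iA^\top),\quad
\Omega=\sum_i\frac{\operatorname{Cov}(u_{i1})}{n_i},\quad
D=\operatorname{diag}(\Omega),\quad R=D^{-1/2}\Omega D^{-1/2}.
$$
Let $Z\sim N_d(0,R)$ and $T_Z=\|Z\|^2/d$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $R$, and set
$$
\Lambda=\|R\|_F,\qquad \tau=\frac{d}{\sqrt N\,\Lambda}.
$$
Thus $N\tau^2=(\operatorname{tr}R)^2/\operatorname{tr}(R^2)$, and $N^{-1/2}\le\tau\le(d/N)^{1/2}$.

**Theorem 1.** *Under $H_0$ and Assumptions 1 and 2 with $\nu=0$,*
$$
\sup_r|P(T_n\le r)-P(T_Z\le r)|\le C(\tau^{1/3}+\pi_n).
$$

**Remark 1.** Up to a constant, this is never worse than Corollary 1 of SZ. In their notation, $\kappa(R)\ge1/\Lambda$. Since $\Lambda^2\le\lambda_1d$, their term $\kappa(R)^{2/3}\delta_2^{1/3}$ alone is at least $\tau^{1/3}$. Their corollary also requires $d\le CN$, which makes $\pi_n$ negligible.

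### 2.3 Bootstrap Calibration

Given the data $\mathcal X$, the Gaussian multiplier statistic $T_n^{\rm mb}$ is $d^{-1}$ times the squared norm of an $N_d(0,\hat R)$ vector, where $\hat R=\hat D^{-1/2}\hat\Omega\hat D^{-1/2}$. Let $c^{\rm mb}_{1-\alpha}$ be its conditional $(1-\alpha)$-quantile, and write
$$
\Psi_n=P(T_n>c^{\rm mb}_{1-\alpha})
$$
for the rejection probability.

**Theorem 2.** *Under Assumptions 1 and 2 with $\nu=0$, for every $p$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*
$$
\sup_r|P(T_n^{\rm mb}\le r\mid\mathcal X)-P(T_Z\le r)|\le C(\tau^2/\eta)^{1/5}.
$$

**Corollary 1.** *Under the conditions of Theorem 1, $|\Psi_n-\alpha|\le C(\tau^{1/3}+\pi_n)$.*

A transformation can force $\tau$ to be small. To show this we use the conditions on the original data from Remark 2 of SZ.

**Assumption 3.** For $i=1,2$ and all unit vectors $u,v$, the vector $y=y_{i1}-\mu_i$ satisfies $E(u^\top y)^8\le K$ and $\operatorname{Var}\{(u^\top y)(v^\top y)\}\ge c_H$.

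Fix $\rho\in(0,1)$ and let $\Sigma_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$.

**Corollary 2.** *Suppose $H_0$ and Assumption 3 hold, the rows of $A$ have norms in $[c,C]$, and $\|A^\top\mathbf 1\|\ge cp$. Then $\Lambda\ge c'd$ for a constant $c'>0$, and*
$$
|\Psi_n-\alpha|\le C(N^{-1/6}+\pi_n).
$$
*This applies to $A=\Sigma_\rho^{1/2}$ and to the population transformation $\Sigma_\rho^{1/2}(\Sigma_1+\gamma I)^{-1/2}$ with bounded $\gamma\ge0$.*

We next remove the condition $\tau\to0$. Define
$$
\xi_{ij}=(-1)^{i-1}n_i^{-1}D^{-1/2}u_{ij},\qquad
\beta=\sum_{i,j}E\|\xi_{ij}\|^4,\qquad \sigma=(\Lambda^2+\beta)^{1/2}.
$$
The Appendix shows that $\beta\asymp d^2/N$, so $\beta/\Lambda^2\asymp\tau^2$. Let $q_n$ be the $(1-\alpha)$-quantile of $\|Z\|^2+(2\beta)^{1/2}g$, where $g$ is an independent standard normal variable. Put $\alpha_0=P(\chi^2_1>1)\approx0.317$.

**Theorem 3.** *Suppose $H_0$ and Assumptions 1 and 2 hold with $\nu>0$. If $\pi_n\to0$ and $\alpha<\alpha_0$, then*
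$$
\Psi_n=P(\|Z\|^2>q_n)+o(1).
$$
*Moreover, $\limsup\Psi_n\le\alpha$, and*
$$
\Psi_n\to\alpha\iff\tau\to0,\qquad\qquad \Psi_n\to0\iff\tau\to\infty .
$$

These equivalences hold for each sequence of populations, not only in the worst case. For example, take standard normal data, $A=I$, $n_1=n_2$ and $d/n\to t\in(0,\infty)$. Then $R=I_d$ and $\beta/\Lambda^2\to t$, so
$$
\Psi_n\to1-\Phi\big(z_{1-\alpha}\sqrt{1+t}\big),\qquad z_{1-\alpha}=\Phi^{-1}(1-\alpha).
$$
Here the exact range of validity is $p=o(N^{1/2})$, whereas the conditions of SZ require $p=o(N^{1/4})$. The formula agrees with the zero rejection rates that they report under weak dependence, where $d/n$ is large.

### 2.4 Power Analysis

Let $\theta=D^{-1/2}\operatorname{vech}\{A(\Sigma_1-\Sigma_2)A^\top\}$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $\pi_n\to0$.*

*(a) If $\|\theta\|^2/\sigma\to\infty$, then $\Psi_n\to1$.*

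*(b) If $\nu>0$ and $\tau=O(1)$, then $\Psi_n=P(\|Z+\theta\|^2>q_n)+o(1)$.*

*(c) If $\nu>0$ and $\tau\to\infty$, then $\Psi_n\to1$ when $\liminf\|\theta\|^2/\sigma>\sqrt2z_{1-\alpha}$, and $\Psi_n\to0$ when $\limsup\|\theta\|^2/\sigma<\sqrt2z_{1-\alpha}$.*

Part (a) contains both consistency conditions in Theorem 4 of SZ. Parts (b) and (c) show that the detection scale $\sigma\asymp\Lambda+d/\sqrt N$ is exact. Their index $\|\theta\|^2/\Lambda$ for comparing transformations should therefore be replaced by $\|\theta\|^2/\sigma$ when $\tau$ is large.

### 2.5 Plug-in Estimation of the Transformation

Let $\hat\Sigma_i$ be the sample covariance matrices in the original coordinates, and put $\hat\Sigma=(n_1\hat\Sigma_1+n_2\hat\Sigma_2)/n$. The numerical work of SZ uses
$$
\hat A=\Sigma_\rho^{1/2}(\hat\Sigma+\hat\gamma I)^{-1/2},\qquad \hat\gamma=10^{-6}\operatorname{tr}(\hat\Sigma)/p. \tag{1}
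$$
This matrix is held fixed during resampling. Write $\hat T_n$ and $\hat\Psi_n$ for the resulting statistic and rejection probability.

Theorem 5 of SZ assumes $\sqrt d\,\|\hat AA^{-1}-I\|_{\rm op}\to0$ in probability. For rule (1), this requires $p=o(n^{1/3})$ even for standard normal data.

**Theorem 5.** *Suppose $H_0$ holds.*

*(a) Under Assumption 3, rule (1) satisfies $\hat\Psi_n\to\alpha$ whenever $p/\sqrt N\to0$.*

*(b) Let $n_1=n_2$, $p/\sqrt N\to\infty$ and $p=O(N)$. Let the first population be $N_p(0,I)$. Let the second be the law of $\sqrt w\,g$, where $g\sim N_p(0,I)$ and $w$ is independent of $g$ and uniform on $\{1/2,3/2\}$. Then Assumption 3 holds, but rule (1) gives $\hat\Psi_n\to1$.*

*(c) Let both populations be normal with covariance matrix $\Sigma$, and let $\hat A$ be any measurable function of $\hat\Sigma$. Suppose $\hat A\hat\Sigma\hat A^\top$ has positive diagonal almost surely, and its correlation matrix $\hat C$ satisfies $p/\|\hat C\|_{\rm op}=O_P(1)$. Then $\hat\Psi_n\to\alpha$, with no restriction on $p$. Rule (1) has these properties if $\Sigma$ is positive definite and*
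$$
\operatorname{tr}\Sigma\le C\,\mathbf 1^\top\Sigma\mathbf 1,\qquad
p\|\Sigma\mathbf 1\|^2\le C(\mathbf 1^\top\Sigma\mathbf 1)^2. \tag{2}
$$

Condition (2) holds for all matrices with bounded condition number and for equicorrelation matrices with nonnegative correlation. Part (c) therefore covers the Gaussian equicorrelation and Toeplitz designs of SZ.

The failure in part (b) has a simple cause. Whitening by $\hat\Sigma$ shrinks long observations more than short ones, so the population with the larger kurtosis appears to have the smaller covariance. The bias is of order $p/N$, against a sampling error of order $N^{-1/2}$. The simulations of SZ use the same innovation law in both groups and would not reveal it.

## 3 Concluding Remarks

Fixed and estimated transformations carry different risks. With a fixed transformation, a large effective rank makes the test conservative, and an equicorrelation transformation removes this effect. With rule (1), unequal kurtosis can destroy size control once $p$ exceeds $\sqrt N$. When this is a concern, the data-free choice $A=\Sigma_\rho^{1/2}$ remains valid by Corollary 2.

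We do not claim that the exponents $1/3$ and $7$ in Theorem 1 are optimal. We have also not settled rule (1) for $p\gtrsim\sqrt N$ when the two populations share a non-Gaussian shape.

## Appendix

We write $\|\cdot\|_q$ for the $L^q$ norm and $d_K$ for Kolmogorov distance. The classical inequalities used by name for independent sums are in Petrov (1995).

Number the observations $j=1,\ldots,n$, and let $i$ denote the sample containing $j$. Put
$$
m=2+\nu,\quad \omega_j=\sqrt N/n_i,\quad S=\sum_j\xi_j,\quad R_j=\operatorname{Cov}(\xi_j),\quad \beta_m=\sum_jE\|\xi_j\|^{2m}.
$$
Assumptions 1 and 2 give $D_{kk}\asymp1/N$, and hence
$$
\|\xi_{jk}\|_{2m}\le C\omega_j,\quad \omega_j\le N^{-1/2},\quad \sum_j\omega_j^2\le2,\quad R_j\preceq R/n_i .
$$
In the smaller sample, $E\|\xi_j\|^2\ge cd/N$. It follows that
$$
\beta\asymp d^2/N,\qquad \beta_m\le Cd^mN^{1-m}\le C\sigma^mN^{-\nu/2}. \tag{A.1}
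$$
The characteristic function of $\|Z+\theta\|^2$ has modulus at most $(1+4t^2\Lambda^2)^{-1/4}$. Esseen's concentration inequality therefore gives
$$
\sup_xP(x\le\|Z+\theta\|^2\le x+h)\le C(h/\Lambda)^{1/2}. \tag{A.2}
$$

**Lemma A.1.** *Let $V_k=\hat D_{kk}/D_{kk}$ and $\tilde R=\sum_j\xi_j\xi_j^\top$. For some $c_0>0$, the event $\mathcal G=\{\min_kV_k\ge c_0\}$ satisfies $P(\mathcal G^c)\le C\pi_n$. Also $\|V_k-1\|_m\le CN^{-1/2}$, and*
$$
E\|\hat R-R\|_F^2+E(d-\operatorname{tr}\hat R)^2\le Cd^2/N,\qquad
E\|\hat R-\tilde R\|_F+E|d-\operatorname{tr}\hat R|\le C\sigma N^{-1/4}.
$$

*Proof.* Fix $k\leftrightarrow(a,b)$ and let $t_i=(-1)^{i-1}n_i^{-1}D_{kk}^{-1/2}$. Then $t_ih_{jk}=\xi_{jk}+r_{jk}$, where
$$
r_{jk}=t_i(-\bar u_{ik}-z_{ja}\bar z_{ib}-z_{jb}\bar z_{ia}+2\bar z_{ia}\bar z_{ib}).
$$
The Marcinkiewicz–Zygmund inequality gives
$$
\|r_{jk}\|_{2m}\le C\omega_jN^{-1/2},\qquad \Big\|\sum_j\xi_{jk}^2-1\Big\|_m\le CN^{-1/2}.
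$$
Since $V_k=\sum_j(\xi_{jk}+r_{jk})^2$, the bound on $V_k-1$ follows by Cauchy–Schwarz. In particular $P(V_k=0)\le C/N$. This gives both trace bounds, because $d-\operatorname{tr}\hat R$ counts the zero $V_k$.

Let $c_k=(\xi_{jk})_j$ and $\check c_k=(\xi_{jk}+r_{jk})_j$. Let $\hat c_k=\check c_k/\|\check c_k\|$, with $0/0=0$. Then $\tilde R$ and $\hat R$ are the Gram matrices of the $c_k$ and the $\hat c_k$. We have
$$
|\hat R_{kl}-\check c_k^\top\check c_l|\le|V_k-1|+|V_l-1|,\qquad \|\check c_k^\top\check c_l-R_{kl}\|_2\le CN^{-1/2},
$$
which bounds $E\|\hat R-R\|_F^2$.

Next, $\|\hat c_k-c_k\|\le|V_k-1|+\|\check c_k-c_k\|$. Thus $\Delta^2=\sum_k\|\hat c_k-c_k\|^2$ has mean at most $Cd/N\le C\sigma N^{-1/2}$. The remaining matrix bound follows from
$$
\|\hat R-\tilde R\|_F\le2\|\tilde R\|_{\rm op}^{1/2}\Delta+\Delta^2,\qquad E\|\tilde R\|_F^2\le\sigma^2 .
$$

Finally, split the smaller sample into disjoint pairs $(j,l)$. Call a pair good if $|z_{ja}z_{jb}-z_{la}z_{lb}|\ge\sqrt{c_H}$ and all four factors have modulus at most $M$. By the Paley–Zygmund and Markov inequalities, a pair is good with probability at least $c$ when $M$ is a large constant. Except with probability $de^{-cN}$, there are at least $cN$ good pairs for every $k$.

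If also $\max_a|\bar z_{ia}|\le\sqrt{c_H}/(8M)$, each good pair has $|h_{jk}-h_{lk}|\ge\sqrt{c_H}/2$, and so $V_k\ge c_0$. By the Fuk–Nagaev inequality, the condition on the means fails with probability at most $CpN^{-7}$. Under exponential moments, Bernstein's inequality gives $Cpe^{-cN}$ instead. Since $\min(1,de^{-cN})\le pe^{-cN/2}$, the proof is complete. ∎

**Lemma A.2.** *Let $Q=\|\theta\|^2+2\theta^\top S+\sum_{j\ne l}\xi_j^\top\xi_l$. Then*
$$
E|dT_n-d-Q|1_{\mathcal G}\le C(N^{-\nu/2}\sigma+N^{-1/4}\|\theta\|^2).
$$
*Under $H_0$, also $E\big|dT_n-\|S\|^2\big|1_{\mathcal G}\le Cd/\sqrt N$.*

*Proof.* Write $O_1(\epsilon)$ for a variable $Y$ with $E|Y|1_{\mathcal G}\le C\epsilon$. Fix $k\leftrightarrow(a,b)$ and suppress it until Step 3. The squared studentized coordinate is
$$
T^2=(\theta+S+B)^2/V,\qquad B=-\sum_in_it_i\bar z_{ia}\bar z_{ib}.
$$
Here $\|B\|_4\le CN^{-1/2}$ and $\|S\|_{2m}\le C$. On $\mathcal G$ we have $|1/V-1|\le C|V-1|$. When $\theta=0$, this gives $T^2-S^2=O_1(N^{-1/2})$, which proves the second assertion.

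We use the following observation. If each $G_j$ is a sum of functions of at most three observations and integrates to zero in $z_j$, then
$$
E\Big(\sum_jG_j\Big)^2\le3\sum_jEG_j^2. \tag{A.3}
$$
Indeed, the Hoeffding component indexed by a set $J$, with $|J|\le3$, receives contributions only from $j\in J$. Orthogonality and Cauchy–Schwarz give (A.3).

*Step 1: centering.* Let $B^{(j)}$ be $B$ with $z_j$ replaced by zero. In the difference $B-r_j$, the terms $z_{ja}\bar z_{ib}+z_{jb}\bar z_{ia}$ cancel, leaving
$$
B-r_j-B^{(j)}=t_i(\bar u_i-2\bar z_{ia}\bar z_{ib}+z_{ja}z_{jb}/n_i).
$$
Multiplying by $\xi_j$ and summing gives $O_1(1/N)$. Put $U=\sum_{j\ne l}\xi_j\xi_l$ and $M=2\sum_j\xi_jB^{(j)}$. Since $B^2$ and $\sum_jr_j^2$ are also $O_1(1/N)$,
$$
(\theta+S+B)^2-V=\theta^2+2\theta S+2\theta B+U+M+O_1(1/N).
$$
We have $\|U\|_m\le C$, and (A.3) gives $\|M\|_2\le CN^{-1/2}$. On $\mathcal G$,
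$$
|1/V-1+(V-1)|\le C|V-1|^{1+\nu}.
$$
Dividing by $V$ and applying Hölder's inequality therefore yields
$$
T^2-1=\theta^2+2\theta S+U+M-U(V-1)+O_1\{(\theta^2+|\theta|)N^{-1/2}+N^{-(1+\nu)/2}\}. \tag{A.4}
$$

*Step 2: studentization.* Define independent centered variables
$$
\ell_j=\xi_j^2-E\xi_j^2-2t_i\{z_{jb}E(\xi_jz_{ja})+z_{ja}E(\xi_jz_{jb})\},\qquad \|\ell_j\|_2\le C\omega_j^2 .
$$
The difference $V-1-\sum_j\ell_j$ consists of $\sum_jr_j^2$ and, for each sample, multiples of
$$
t_i(\bar u_i-2\bar z_{ia}\bar z_{ib})\sum_{j\in i}\xi_j,\qquad
t_i\bar z_{ib}\sum_{j\in i}\{\xi_jz_{ja}-E(\xi_jz_{ja})\},
$$
together with the last expression with $a$ and $b$ interchanged. Each term has $L^2$ norm at most $C/N$. For the last two, use Hölder's inequality with the $L^8$ and $L^{8/3}$ norms.

With $\eta_j=\xi_j\ell_j-E(\xi_j\ell_j)$, we have
$$
U\sum_j\ell_j=\sum_j\xi_jF^{(j)}+2S\sum_j\eta_j-2\sum_j\xi_j\eta_j,
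$$
where
$$
F^{(j)}=\sum_{l\ne s;\ l,s\ne j}\xi_l\ell_s+2\sum_{l\ne j}E(\xi_l\ell_l),\qquad \|F^{(j)}\|_2\le CN^{-1/2}.
$$
Since $\|\eta_j\|_{4/3}\le C\omega_j^3$, the von Bahr–Esseen inequality gives $\|\sum_j\eta_j\|_{4/3}\le CN^{-3/4}$. Also $\sum_jE|\xi_j\eta_j|\le C/N$. Hence
$$
U(V-1)=\sum_j\xi_jF^{(j)}+O_1(N^{-3/4}).
$$

*Step 3: summation.* Let $H_j\in\mathbb R^d$ have coordinates $2B_k^{(j)}-F_k^{(j)}$. It is independent of $z_j$, and $E\|H_j\|^2\le Cd/N$. By (A.3) and $\|R_j\|_{\rm op}\le\Lambda/n_i$,
$$
E\Big(\sum_j\xi_j^\top H_j\Big)^2\le C\Lambda d/N\le C\sigma^2N^{-1/2}.
$$
Now sum (A.4) over $k$. The remainders obey the stated bound because $\nu\le1/2$, $d\le C\sigma\sqrt N$, and
$$
N^{-1/2}\sum_k|\theta_k|\le CN^{-1/4}(\sigma+\|\theta\|^2). \qquad ∎
$$

**Lemma A.3.** *Suppose $\nu>0$.*

*(a) If $\|\theta\|^2=O(\sigma)$, the Lévy distance between the laws of $Q/\sigma$ and $(\|Z+\theta\|^2-d)/\sigma$ tends to zero.*

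*(b) $\|\hat R-R\|_{\rm op}=o_P(\sigma)$ and $\|\hat R\|_F/\sigma\to1$ in probability.*

*Proof.* (a) We use Lindeberg's method, as in Xu et al. (2019) and Wang and Xu (2022). Replace the $\xi_j$ one at a time by independent $\zeta_j\sim N(0,R_j)$. The function $Q/\sigma$ is affine in its $j$th argument. Its increment is $Y_j=2\xi_j^\top(\theta+S_j')/\sigma$, where $S_j'$ is the sum of the other current arguments.

We have $\sum_jEY_j^2\le C$. Rosenthal's inequality, applied conditionally on $\xi_j$, and (A.1) give
$$
\sum_jE|Y_j|^{2m}\le C\sigma^{-2m}\beta_m(\|\theta\|^{2m}+\Lambda^m+\beta_m)\to0 .
$$
By Hölder's inequality, $\sum_jE|Y_j|^3\to0$. The same holds with $\zeta_j$ in place of $\xi_j$. Taylor expansion shows that the replacement changes $Ef(Q/\sigma)$ by $o(1)$ for each $f$ with three bounded derivatives.

After replacement, $Q=\|Z+\theta\|^2-\sum_j\|\zeta_j\|^2$. The last sum has mean $d$ and variance at most $4\Lambda^2/N$. Both sequences of laws are tight, so (a) follows.

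(b) By Lemma A.1, it suffices to treat $\tilde R$. We use symmetrization as in Rudelson (1999). For random signs $\epsilon_j$ and symmetric matrices $M_j$, expansion gives $E\operatorname{tr}(\sum\epsilon_jM_j)^4\le3\operatorname{tr}(\sum M_j^2)^2$. Taking $M_j=\xi_j\xi_j^\top$ yields
$$
E\|\tilde R-R\|_{\rm op}\le CE\big(\max_j\|\xi_j\|^2\,\|\tilde R\|_F\big)^{1/2}\le C(\beta_m^{1/m}\sigma)^{1/2}=o(\sigma).
$$

Next write
$$
\|\tilde R\|_F^2=\sum_j\|\xi_j\|^4+\sum_{j\ne l}(\xi_j^\top\xi_l)^2 .
$$
The first sum is $\beta+o_P(\sigma^2)$ by the von Bahr–Esseen inequality with exponent $m/2$. The second has mean $\Lambda^2\{1+O(1/N)\}$. By the Hoeffding decomposition, its variance is at most
$$
C\sum_jE(\xi_j^\top R\xi_j)^2+C\sum_{j\ne l}E(\xi_j^\top\xi_l)^4 .
$$
For each of the families $\xi_j^\top R\xi_j$ and $(\xi_j^\top\xi_l)^2$, the first moments sum to at most $\Lambda^2$. Their $m$th moments sum to at most $\Lambda^m\beta_m+\beta_m^2=o(\sigma^{2m})$. Hölder's inequality shows that the variance is $o(\sigma^4)$. ∎

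The next lemma belongs to the theory developed by Sato and Yamazato (1978) and Bakirov (1989). We include a proof of the form needed here. Below, $g_0,g_1,\ldots$ are independent standard normal variables.

**Lemma A.4.** *Let $X=\sum_{k\ge1}a_k(g_k^2-1)+bg_0$, where $a_1\ge a_2\ge\cdots\ge0$, $\sum a_k^2<\infty$ and $b>0$. Its density satisfies $f'(x)<0$ for $x>0$, and $P(X>0)\ge\alpha_0$.*

*Proof.* The law of $X$ is self-decomposable, and every self-decomposable law is unimodal (Yamazato, 1978). Let $x_0$ be a mode. Let $f_a$ be the convolution of $f$ with the exponential density of mean $2a$. Differentiating the characteristic function gives
$$
xf(x)=-b^2f'(x)-\sum_k2a_k^2f_{a_k}'(x). \tag{A.5}
$$
At $x=x_0$ the right side is nonpositive, so $x_0\le0$. Thus $-f'$ is a nonnegative solution of the heat equation in $(x,b^2)\in(0,\infty)^2$. A positive density cannot be constant on $(0,\infty)$, so the strong maximum principle makes $-f'$ strictly positive there.

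For the second claim, it suffices to consider finitely many weights with $a_1>0$. Taking $x=0$ in (A.5) shows that $f'_{a_k}(0)\ge0$ for some $a_k>0$. The quantity
$$
2a\,e^{-x_0/(2a)}f_a'(0)=\int_0^\infty f'(-y)e^{-(y+x_0)/(2a)}\,dy
$$
is nondecreasing in $a$, because $f'(-y)(y+x_0)\ge0$. Hence $f'_{a_1}(0)\ge0$. Differentiating the characteristic function in $a_1$ now gives
$$
\frac{\partial}{\partial a_1}P(X>0)=-2a_1f'_{a_1}(0)\le0 .
$$
Letting $a_1\to\infty$ proves the claim. ∎

**Proof of Theorem 1.** We use Theorem 2.1 of Naumov et al. (2026). Let $X_j$ be independent centered vectors with finite fourth moments. Suppose their sum has covariance eigenvalues $s_1\ge s_2\ge\cdots$ with $s_5>0$, and let $G$ be centered Gaussian with the same covariance. Then
$$
d_K\Big(\Big\|\sum_jX_j\Big\|^2,\|G\|^2\Big)\le C\left(\frac{\sum_ks_k^2}{\sum_{k>4}s_k^2}\right)^{3/4}\frac{\sum_jE\|X_j\|^4}{\sum_ks_k^2}.
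$$
We may assume $\tau\le1$. Apply this in $\mathbb R^{d+5}$ to the vectors $(\xi_j/\sqrt\Lambda,0)$ and one further vector $(0,\sqrt\tau g)$, with $g\sim N_5(0,I)$. Then $s_5\ge\tau$ and $1\le\sum s_k^2\le6$. The fourth moments sum to at most $C\tau^2$. Therefore
$$
d_K\big(\|S\|^2/\Lambda+\tau\|g\|^2,\ \|Z\|^2/\Lambda+\tau\|g\|^2\big)\le C\tau^{1/2}.
$$
By Lemmas A.1 and A.2 and Markov's inequality, both $|dT_n-\|S\|^2|/\Lambda$ and $\tau\|g\|^2$ are at most $\tau^{2/3}$, except with probability $C(\tau^{1/3}+\pi_n)$. Apply (A.2) to finish the proof. ∎

The cited theorem is needed only for the rate. The proof of Lemma A.3(a) uses only $\beta_m=o(\sigma^m)$, which also holds when $\nu=0$ and $\tau\to0$. Together with Lemma A.2, this gives convergence in Theorem 1 directly.

**Proof of Theorem 2.** Let $\hat\lambda_k$ be the ordered eigenvalues of $\hat R$. Couple $dT_n^{\rm mb}$ and $dT_Z$ as $\sum\hat\lambda_kg_k^2$ and $\sum\lambda_kg_k^2$. By the Hoffman–Wielandt inequality, their conditional $L^2$ distance is at most
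$$
\delta=\sqrt2\|\hat R-R\|_F+|d-\operatorname{tr}\hat R|.
$$
Chebyshev's inequality and (A.2) bound the conditional Kolmogorov distance by
$$
\inf_{h>0}\{\delta^2/h^2+C(h/\Lambda)^{1/2}\}\le C(\delta/\Lambda)^{2/5}. \tag{A.6}
$$
Lemma A.1 gives $E\delta^2\le C\tau^2\Lambda^2$, and Markov's inequality completes the proof. ∎

**Proof of Corollary 1.** If the distance in Theorem 2 is at most $\epsilon$, then $c^{\rm mb}_{1-\alpha}$ lies between the $(1-\alpha-\epsilon)$- and $(1-\alpha+\epsilon)$-quantiles of the continuous law of $T_Z$. Quantiles at levels outside $(0,1)$ are read as infinite. For $\tau<1$, take $\eta=\tau^{1/3}$ and apply Theorem 1. For $\tau\ge1$ the claim is trivial. ∎

**Proof of Corollary 2.** Assumption 3 and the bounds on the rows imply Assumptions 1 and 2. For a unit vector $v$, put $x_k=(2-1_{a=b})v_av_bD_{kk}^{1/2}$. Then $\|x\|^2\le C/N$ and $x^\top Rx=\sum_in_i^{-1}\operatorname{Var}\{(v^\top z_{i1})^2\}$. Hence
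$$
\Lambda\ge\lambda_1\ge c\min_i\operatorname{Var}\{(v^\top z_{i1})^2\}. \tag{A.7}
$$
Taking $v=\mathbf 1/\sqrt p$ gives $\Lambda\ge cp^2$, and Corollary 1 applies.

For the examples, Assumption 3 and the inequality $EY^4\le(EY^2)^{2/3}(EY^8)^{1/3}$ place the eigenvalues of $\Sigma_1$ in $[c,C]$. The rows of $\Sigma_\rho^{1/2}$ are unit vectors, and $\|\Sigma_\rho^{1/2}\mathbf 1\|^2\ge\rho p^2$. ∎

**Proof of Theorem 3.** Every subsequence has a further subsequence along which $\lambda_k/\sigma\to a_k$ for all $k$ and $\beta/\sigma^2\to v\in[0,1]$. Split off finitely many leading terms and apply Lyapunov's central limit theorem to the rest. This gives
$$
\frac{\|Z\|^2-d}{\sigma}\Rightarrow X=\sum_ka_k(g_k^2-1)+\Big\{2\Big(1-v-\sum_ka_k^2\Big)\Big\}^{1/2}g_0 .
$$
By Lemmas A.1–A.3, $(dT_n-d)/\sigma$ has the same limit.

Lemma A.3(b) and Weyl's inequality give $\hat\lambda_k/\sigma\to a_k$ and $\sum\hat\lambda_k^2/\sigma^2\to1$ in probability. Also $\operatorname{tr}\hat R=d+o_P(\sigma)$. The same splitting shows that the conditional law of $(dT_n^{\rm mb}-d)/\sigma$ converges in probability to that of $Y=X+\sqrt{2v}\,g$.

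The distribution function of $Y$ is continuous and strictly increasing on its support, which is an interval. Its $(1-\alpha)$-quantile $y$ is thus unique. For every fixed $\alpha\in(0,1)$ we obtain
$$
(dc^{\rm mb}_{1-\alpha}-d)/\sigma\to y\ \text{in probability},\qquad (q_n-d)/\sigma\to y. \tag{A.8}
$$
If $v<1$, then $X$ has no atoms. If $v>0$, then $y>0$ by Lemma A.4 and $\alpha<\alpha_0$. In either case $P(X=y)=0$, since $X=0$ when $v=1$. Both $\Psi_n$ and $P(\|Z\|^2>q_n)$ therefore converge to $P(X>y)$.

This limit is $\alpha$ if $v=0$ and zero if $v=1$. If $0<v<1$, it is positive because $X$ is unbounded above. Writing $f_t$ for the density of $X+\sqrt t\,g$, Lemma A.4 gives
$$
\frac{\partial}{\partial t}P(X+\sqrt t\,g>y)=-\tfrac12f_t'(y)>0 .
$$
So the limit is strictly less than $P(Y>y)=\alpha$. By (A.1), $v=0$ corresponds to $\tau\to0$ and $v=1$ to $\tau\to\infty$. All assertions follow. ∎

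**Proof of Theorem 4.** We have $E(Q-\|\theta\|^2)^2\le4\Lambda\|\theta\|^2+2\Lambda^2$. In case (a), Lemma A.2 therefore gives $dT_n-d=\|\theta\|^2\{1+o_P(1)\}$. Chebyshev's inequality gives
$$
dc^{\rm mb}_{1-\alpha}-d\le(2/\alpha)^{1/2}\|\hat R\|_F=O_P(\sigma).
$$
This proves (a). The same argument shows that $P(\|Z+\theta\|^2>q_n)\to1$ in this case.

Passing to subsequences, we may now assume $\|\theta\|^2=O(\sigma)$. The proof of (A.8) did not use $H_0$, so $dc^{\rm mb}_{1-\alpha}=q_n+o_P(\sigma)$. In case (b), $\sigma\asymp\Lambda$, and the result follows from Lemmas A.2 and A.3(a) and (A.2). In case (c), $\Lambda=o(\sigma)$. Then $dT_n-d=\|\theta\|^2+o_P(\sigma)$ and $y=\sqrt2z_{1-\alpha}$. ∎

**Proof of Theorem 5.** All quantities are location invariant, so take $\mu_1=\mu_2=0$. Let $f_1,\ldots,f_p$ be the columns of $\Sigma_\rho^{1/2}$, which are unit vectors. Put
$$
\gamma=10^{-6}\operatorname{tr}(\Sigma_1)/p,\quad W=\Sigma_1+\gamma I,\quad \hat W=\hat\Sigma+\hat\gamma I,\quad \hat\Delta=\hat\Sigma_1-\hat\Sigma_2 .
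$$
Under Assumption 3, $E|\hat\gamma-\gamma|\le CN^{-1/2}$, so $\hat\gamma\ge\gamma/2$ with probability tending to one.

*Part (a).* Let $\mathbf a_l=W^{-1/2}f_l$ and $\hat{\mathbf a}_l=\hat W^{-1/2}f_l$ be the rows of the population and estimated transformations.

For a deterministic unit vector $f$, put $Y_j=n^{-1}(y_jy_j^\top-\Sigma_1)f$. The covariance matrix $\Gamma$ of $\sum_jY_j$ has operator norm at most $C/n$, and $\sum_jE\|Y_j\|^4\le Cp^2/n^3$. Thus $\|\sum_jY_j\|^2$ has mean at most $Cp/n$ and variance at most
$$
2\|\Gamma\|_F^2+\sum_jE\|Y_j\|^4\le Cp/n^2 .
$$
Its maximum over any $p$ such vectors therefore has mean at most $Cp/n$. Centering and the ridge add at most $Cp/N+CN^{-1/2}$ to the expected norm. So $E\max_f\|(\hat W-W)f\|\le C(p/N)^{1/2}$ over any $p$ deterministic unit vectors. The identity
$$
\hat{\mathbf a}_l-\mathbf a_l=-\frac1\pi\int_0^\infty t^{-1/2}(\hat W+tI)^{-1}(\hat W-W)(W+tI)^{-1}f_l\,dt
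$$
now gives $e=\max_l\|\hat{\mathbf a}_l-\mathbf a_l\|=O_P\{(p/N)^{1/2}\}$. In particular, $pe^2=o_P(1)$.

Estimating the transformation changes the $(a,b)$ coordinate of $\hat w$ by at most
$$
e\|\hat\Delta\mathbf a_a\|+e\|\hat\Delta\mathbf a_b\|+e^2\|\hat\Delta\|_F .
$$
We have $E\|\hat\Delta\mathbf a_l\|^2\le Cp/N$ and $E\|\hat\Delta\|_F^2\le Cp^2/N$. Hence $D^{-1/2}\hat w$ changes by $o_P(\sqrt d)$ in norm.

Let $\tilde y_j=y_j-\bar y_i$ and $\tilde x_j=A\tilde y_j$. The product $\tilde x_{ja}\tilde x_{jb}$ changes by at most
$$
e\|\tilde y_j\|(|\tilde x_{ja}|+|\tilde x_{jb}|)+e^2\|\tilde y_j\|^2 .
$$
In each sample, the average of $\|\tilde y_j\|^4$ is $O_P(p^2)$. By Chebyshev's inequality and $p\le N$, the maximum over $a$ of the average of $\tilde x_{ja}^4$ is $O_P(1)$. Centering is a contraction, so the vectors $\check c_k$ of Lemma A.1 change by $o_P(1)$, uniformly in $k$.

On $\mathcal G$, their norms are at least $\sqrt{c_0}$. It follows that $\hat T_n=T_n+o_P(1)$. With probability tending to one, the bootstrap correlation matrix retains unit diagonal, and it changes by $o_P(d)$ in Frobenius norm. Since $\Lambda\ge cd$ by Corollary 2, Theorem 1, (A.2), (A.6) and the proof of Corollary 1 give $\hat\Psi_n\to\alpha$.

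*Part (b).* Assumption 3 follows by conditioning on $w$. The dependence of leverages on radial laws used below is familiar from El Karoui (2009). Put $\hat M=\hat W^{-1/2}\hat\Delta\hat W^{-1/2}$ and
$$
F(B_1,B_2,s)=\operatorname{tr}\{(B_1+B_2+sI)^{-1}(B_1-B_2)\}.
$$
Consider the convex set $B_i\succeq0$, $s\ge\gamma/2$. There $\pm(B_1-B_2)\preceq B_1+B_2+sI$. Differentiation shows that $F$ is $C$-Lipschitz in each $B_i$ for the nuclear norm and $Cp$-Lipschitz in $s$.

Let $F_0$ be its value at $B_i=n^{-1}\sum_jy_{ij}y_{ij}^\top$ and $s=\gamma$. Then $\operatorname{tr}\hat M=2F_0+O_P(p/\sqrt N)$. The Efron–Stein inequality gives $\operatorname{Var}F_0\le Cp^2/N$.

Let $W_i$ be $B_1+B_2+\gamma I$ with $y_{i1}$ omitted, and let $W_0$ omit both $y_{11}$ and $y_{21}$. With $\phi(x)=x/(1+x)$, the Sherman–Morrison formula gives
$$
EF_0=N\,E\{\phi(y_{11}^\top W_1^{-1}y_{11}/n)-\phi(y_{21}^\top W_2^{-1}y_{21}/n)\}.
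$$
The matrix $W_0^{-1}-W_i^{-1}$ is positive semidefinite, has trace at most $1/\gamma$, and is independent of $y_{i1}$. Put $\ell=g^\top W_0^{-1}g/n$, with $g\sim N_p(0,I)$ independent of $W_0$. Using $\phi''(x)=-2(1+x)^{-3}$, we obtain
$$
EF_0=N\,E\{\phi(\ell)-\phi(w\ell)\}+O(1)\ge\frac N4E\frac{\ell^2}{(1+3\ell/2)^3}-C .
$$
Moreover,
$$
\frac{\|g\|^4}{n\,g^\top W_0g}\le\ell\le\frac{\|g\|^2}{\gamma n},\qquad Eg^\top W_0g\le2p .
$$
So $cp/N\le\ell\le C$ with probability at least $1/2$. Consequently,
$$
\operatorname{tr}\hat M\ge cp^2/N-O_P(p/\sqrt N).
$$

The law of $\hat M$ is invariant under orthogonal conjugation, and $\|\hat M\|_F=O_P(p/\sqrt N)$. For $u=\mathbf 1/\sqrt p$, we may thus treat $u$ as an independent uniform unit vector. This gives
$$
u^\top\hat Mu=\operatorname{tr}(\hat M)/p+O_P(N^{-1/2}),
$$
so $N(u^\top\hat Mu)^2\to\infty$ in probability.

Now compute $\hat w$ and $\hat D$ with $\hat A$. Each $\hat D_{kk}$ is analytic in the data on $\{\hat\gamma>0\}$. It is not identically zero, as one sees by taking a single nonzero observation. It is therefore positive almost surely. The vectors $\hat W^{-1/2}\tilde y_j$ are spherically distributed, which gives
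$$
\operatorname{tr}\hat D\le N^{-2}\sum_j\|\hat A\tilde y_j\|^4=O_P(p^2/N).
$$
By Cauchy–Schwarz,
$$
\rho^2p^4(u^\top\hat Mu)^2\le(\mathbf 1^\top\hat A\hat\Delta\hat A^\top\mathbf 1)^2\le4d\,\hat T_n\operatorname{tr}\hat D .
$$
Hence $\hat T_n\to\infty$ in probability. The bootstrap statistic has conditional mean one, so its critical value is at most $1/\alpha$. Thus $\hat\Psi_n\to1$.

*Part (c).* We use the rotation principle for data-dependent scores of Läuter et al. (1998). Let $Y$ be the $n\times p$ matrix of residuals. Its columns lie in the $(n-2)$-dimensional space $\mathcal V$ orthogonal to the two group indicators. If $O$ is an independent Haar orthogonal map of $\mathcal V$, then $OY$ has the same law as $Y$ and the same pooled covariance matrix.

Replace $Y$ by $OY$ and condition on $Y$. By scale invariance, the transformed residual columns may be taken to be $\sqrt n\,Ob_a$, where the $b_a\in\mathcal V$ are fixed unit vectors with Gram matrix $\hat C$. It suffices to prove conditional size validity along every sequence with $\|\hat C\|_{\rm op}\ge\epsilon p$. Let $R$ and $T_Z$ now refer to two $N_p(0,\hat C)$ populations with $A=I$. By (A.7), $\Lambda\ge c\epsilon^2d$.

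Any fixed number $r$ of these columns has the law of
$$
\mathbf G(\mathbf G^\top\mathbf G/n)^{-1/2}v_a .
$$
Here $\mathbf G$ is an $n\times r$ standard normal matrix centered within groups, and the $v_a\in\mathbb R^r$ are unit vectors with the same inner products as the $b_a$. We have $\mathbf G^\top\mathbf G/n\to I$ in probability. Apply the fixed-dimensional central limit theorem and law of large numbers, using compactness of the unit sphere. Uniformly over the choice of indices, any fixed number of studentized coordinates $T_{(k)}$ is asymptotically centered normal with the corresponding submatrix of $R$ as covariance. Also $\hat R_{kl}-R_{kl}\to0$ in probability, uniformly in the choice of $k,l$. These entries are bounded, so
$$
E\|\hat R-R\|_F^2=o(d^2).
$$

We next bound the moments of $T_{(k)}$, taking $r=2$. Let $\psi(g)$ list the six monomials of degree at most two. Let $\mu$ be the smallest eigenvalue of $N^{-1}\sum_j\psi(g_j)\psi(g_j)^\top$, where the $g_j$ are the uncentered rows of the smaller sample.

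For residual columns $\mathbf Gu$ and $\mathbf Gv$, the contribution $h_{jk}$ is a polynomial in $g_j$ with quadratic part $(u^\top g_j)(v^\top g_j)$. Hence $\hat D_{kk}\ge c\mu\|u\|^2\|v\|^2/N$, and
$$
|T_{(k)}|\le C\mu^{-1/2}\sqrt N\,\|\hat\Delta_{\mathbf G}\|_F,
$$
where $\hat\Delta_{\mathbf G}$ is the difference of the two sample covariance matrices of $\mathbf G$.

Split the smaller sample into $L=\lfloor N/6\rfloor$ blocks of six. Let $\mu_l$ be the smallest eigenvalue of $\sum\psi\psi^\top$ over block $l$. The determinant of this matrix is a nonzero polynomial in normal variables. Every such polynomial has a finite absolute moment of some negative order (Carbery and Wright, 2001). Bounding the smallest eigenvalue below by the determinant divided by the fifth power of the trace gives $E\mu_l^{-\delta}<\infty$ for some $\delta>0$. Also
$$
\mu\ge N^{-1}\sum_l\mu_l\ge c\prod_l\mu_l^{1/L}.
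$$
Independence and Jensen's inequality bound every fixed negative moment of $\mu$ for large $N$. Thus every fixed moment of $T_{(k)}$ is bounded, uniformly in $k$, and $\hat D_{kk}>0$ almost surely.

For each integer $s\ge1$, uniform integrability now gives
$$
E\hat T_n^s=d^{-s}\sum_{k_1,\ldots,k_s}E\prod_{l=1}^sT_{(k_l)}^2=ET_Z^s+o(1).
$$
Since $ET_Z^s\le E(\chi_1^2)^s$, all subsequential limits of $T_Z$ are determined by their moments. They are continuous by (A.2). Hence $d_K(\hat T_n,T_Z)\to0$. Equation (A.6) and the proof of Corollary 1 give size validity.

It remains to check rule (1). Put $\Pi=\hat\Sigma\hat W^{-1}$, so that
$$
M=\hat A\hat\Sigma\hat A^\top=\Sigma_\rho^{1/2}\Pi\Sigma_\rho^{1/2}.
$$
Its diagonal is positive almost surely, because $f_l^\top\hat\Sigma f_l>0$. Evaluating the Rayleigh quotient of $\hat C$ at $\operatorname{diag}(M)^{1/2}\mathbf 1$ gives
$$
\frac{\|\hat C\|_{\rm op}}p\ge\frac{\mathbf 1^\top M\mathbf 1}{p\operatorname{tr}M}\ge\frac{\rho\,\mathbf 1^\top\Pi\mathbf 1}{\operatorname{tr}\Pi+\mathbf 1^\top\Pi\mathbf 1}.
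$$
We have $\operatorname{tr}\Pi\le\min(n,p)$, while Cauchy–Schwarz gives
$$
\mathbf 1^\top\Pi\mathbf 1\ge\frac{(\mathbf 1^\top\hat\Sigma\mathbf 1)^2}{\|\hat\Sigma\mathbf 1\|^2+\hat\gamma\,\mathbf 1^\top\hat\Sigma\mathbf 1}.
$$
Let $s=\mathbf 1^\top\Sigma\mathbf 1$. The Wishart moment formulas and (2) yield $\mathbf 1^\top\hat\Sigma\mathbf 1/s\to1$ in probability, $\hat\gamma=O_P(s/p)$, and
$$
E\|\hat\Sigma\mathbf 1\|^2\le\|\Sigma\mathbf 1\|^2+s\operatorname{tr}(\Sigma)/n\le Cs^2(1/p+1/n).
$$
Thus $\min(n,p)/(\mathbf 1^\top\Pi\mathbf 1)=O_P(1)$, and so $p/\|\hat C\|_{\rm op}=O_P(1)$. ∎
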